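Claude

*Autonomous unpublished manuscript*

*Research article*

# Power and reliability of conditional independence tests by exact χ²-coupling

**Abstract:** Conditional independence (CI) tests based on the $G^2$ statistic drive many local discovery algorithms for Bayesian networks. Rong and Liu described how the power and reliability of these tests vary with the data size and the degrees of freedom, treating $G^2$ as a $\chi^2$-variate with an unspecified number of valid degrees of freedom. This paper removes that approximation. First, we bound the hypergeometric distribution function by normal probabilities of the signed root of $G^2$, with the best possible shifts of the cells. This proves and strengthens a 2014 conjecture of Harremoës. Second, for every table shape, data size and null distribution, we place an exact $\chi^2$-variate between two explicit corrections of $G^2$. Third, we derive two-sided bounds for the null distribution of $G^2$ itself. Finally, we give monotone finite-sample bounds for the power and reliability of the corrected test, which keeps the usual critical value and the usual limiting power.

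**Keywords:** Bayesian network; conditional independence test; $G^2$ statistic; hypergeometric distribution; quantile coupling

**Mathematics Subject Classification:** 60E15, 62H17, 62H22

## 1. Introduction

A Bayesian network encodes CI relations by a directed acyclic graph [1]. Local discovery algorithms recover the neighbors or the Markov boundary of a target from a sequence of CI tests [2]. For discrete data, the customary test compares the likelihood ratio statistic $G^2$ with a $\chi^2$ quantile. Large conditional sets make the tables sparse, so the behavior of this test in finite samples matters.

Rong and Liu [3, Theorem 1] studied four probabilities: those of detecting a true independence and a true dependence, and those that a reported independence and a reported dependence are true. Their analysis replaces the law of $G^2$ by a $\chi^2$ law.

We improve that theorem by working with the actual sampling law. After an explicit correction of $G^2$, their formula for the first probability becomes a rigorous lower bound, with no condition on the data size or the cell probabilities. The other three probabilities receive explicit bounds as well. The key step is a sharp inequality for $2\times2$ tables, of which a weaker form was conjectured by Harremoës [4].

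Section 2 states the problems. Section 3 constructs the coupling, and Section 4 applies it to power and reliability. Section 5 discusses the limits of the results. All proofs are in the appendix.

## 2. Motivation

Let $X,Y,Z$ have $r_X\ge2$, $r_Y\ge2$ and $r_Z$ configurations, and put $r=(r_X-1)(r_Y-1)r_Z$. The data are $n$ independent draws from a distribution $P$, with counts $N_{xyz}$. The *margins* are $\mathcal M=(N_{x+z},N_{+yz})$, and the fitted counts are $\hat N_{xyz}=N_{x+z}N_{+yz}/N_{++z}$. With $\Delta(u,v)=u\log(u/v)-u+v\geq 0$,
$$G^2=2\sum_{\hat N_{xyz}>0}\Delta(N_{xyz},\hat N_{xyz}).$$
The ordinary test reports dependence when $G^2$ exceeds the upper $\alpha$-quantile $\chi^2_\alpha(r)$.

Write $\tau=\mathrm I(X;Y\mid Z)$ and $\delta=2n\tau$. As in [3], $P$ has a prior under which $\tau=0$ with probability $g_0\in(0,1)$ and $\tau$ has density $g_+$ on $(0,\infty)$. Put $E_0=\{\tau=0\}$ and $E_1=\{\tau>0\}$. Let $D_0$ and $D_1$ be the events that a test reports independence and dependence, respectively.

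**Assumption 1.** *$G^2$ has the noncentral law $\chi^2(r_n,\delta)$, for some number $r_n\le r$ that grows with $n$. Call this assumption $\mathscr A$.*

Working with $\mathscr A$, [3, Theorem 1] asserts that $\mathrm P(D_0\mid E_0)$ and $\mathrm P(E_1\mid D_1)$ fall with $n$ and rise with $r$, while $\mathrm P(D_1\mid E_1)$ and $\mathrm P(E_0\mid D_0)$ do the opposite. The starting point is
$$\mathrm P(D_0\mid E_0)=F_{r_n}(\chi^2_\alpha(r))\ge1-\alpha, \tag{2.1}$$
where $F_j$ is the distribution function of $\chi^2(j)$. Three problems arise.

Problem $\mathscr P_1$ is that (2.1) can fail badly for the actual statistic.

**Example 1.** (i) Let $X,Y$ be independent fair bits, $r_Z=1$ and $\alpha=0.1$. For $n=2$, we have $G^2=4\log2>\chi^2_{0.1}(1)$ with probability $1/4$. The acceptance probability is thus $1$ at $n=1$ and $0.75$ at $n=2$, and it tends to $0.9$. It is not monotone.

(ii) Extending an example in [5], let $X,Y,Z$ be independent with $Z$ uniform. Give all but one value of $X$, and all but one value of $Y$, probability $\sqrt{r_Z/n}$. As $n\to\infty$, the $r$ cells with both values rare converge to independent Poisson(1) variables $\Pi_i$, and their fitted counts tend to $1$. Hence
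$$\liminf_{n\to\infty}\mathrm P\{G^2>\chi^2_\alpha(r)\}\ge \mathrm P\Big\{\sum_{i\le r}2\Delta(\Pi_i,1)>\chi^2_\alpha(r)\Big\}.$$
Each summand has mean $2\mathrm E(\Pi_i\log\Pi_i)>1.08$, while $\chi^2_\alpha(r)/r\to1$. So the right side tends to $1$ as $r\to\infty$. No rule of the form $n\ge Cr$ controls the type-I error.

Problem $\mathscr P_2$ is to define $r_n$ and find an exact relation between $G^2$ and $\chi^2(r_n)$. Already for $r=1$, this leads to the conjecture of [4].

Problem $\mathscr P_3$ is to control all four probabilities without $\mathscr A$. One assertion must change even under $\mathscr A$. If $r_n$ is the same at two data sizes, the type-I errors agree and the larger size has greater power. Then $\mathrm P(E_1\mid D_1)$ rises with $n$.

## 3. Exact χ²-coupling

This section treats $\mathscr P_1$ and $\mathscr P_2$. Table 1 lists the recurring notation.

**Table 1.** Notation.

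| Symbol | Meaning |
|---|---|
| $\Phi$ | Standard normal distribution function |
| $F_j$ | Distribution function of $\chi^2(j)$, where $\chi^2(0)=0$ |
| $(a,b,c,d)$ | The $2\times2$ table with rows $(a,b)$ and $(c,d)$ |
| $w$ | Signed root of $G^2$ for a $2\times2$ table |
| $G_-^2,\ G_+^2$ | Lower and upper corrections of $G^2$ |
| $x_+$ | $\max(x,0)$ |
| $S\preceq T$ | $\mathrm P(S>t)\le\mathrm P(T>t)$ for all $t$ |

### 3.1. Existing results

Exact normal comparisons for signed likelihood roots are known for the binomial, Poisson, gamma and negative binomial laws [6–9]. Each concerns one variable with a specified distribution. Harremoës [4] conjectured the analogue for the independence test in a $2\times2$ table and supported it numerically. We know of no earlier proof.

For a specified multinomial law, Agrawal [10] bounded the moment generating function of the likelihood ratio statistic by that of a $\chi^2$-variate with twice the usual degrees of freedom; see also [11]. Bhattacharyya et al. [12] gave a sample size bound for the empirical conditional mutual information, with a threshold that depends on the alternative. Failures of the ordinary calibration appear in [5, 13]. Optimal sample sizes, attained by other statistics, are studied in [13–16]. None of these works gives a finite-sample form of (2.1).

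### 3.2. Tables with one degree of freedom

Consider a nonnegative real table $(a,b,c,d)$ with positive margins and total $N$. With $s=(ad-bc)/N$, its fitted table is $(a-s,b+s,c+s,d-s)$. Define
$$w(a,b,c,d)=\operatorname{sgn}(s)\sqrt{2\big[\Delta(a,a-s)+\Delta(b,b+s)+\Delta(c,c+s)+\Delta(d,d-s)\big]}.$$
Put $w=0$ if a margin vanishes.

**Theorem 1.** [Sharp Hypergeometric Inequality] *Let $(a,b,c,d)$ be an integer table with positive margins, and let $\mathrm P(H=h)=\binom{a+b}{h}\binom{c+d}{a+c-h}\big/\binom{N}{a+c}$. Then*
$$\mathrm P(H<a)\le\Phi\big(w(a,b+\tfrac12,c+\tfrac12,d)\big)\le\Phi\big(w(a,b,c,d)\big)\le\Phi\big(w(a+\tfrac12,b,c,d+\tfrac12)\big)\le\mathrm P(H\le a).$$
*The shifts are optimal. For $\kappa\ge0$ and $0\le\kappa'<1$, the inequality*
$$\Phi\big(w(a+\kappa,b-\kappa',c-\kappa',d+\kappa)\big)\le\mathrm P(H\le a)$$
*holds for all such tables with $bc>0$ if and only if $\kappa\le\frac12$ and $\kappa'=0$.*

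The conjecture of [4] is the statement $\mathrm P(H<a)\le\Phi(w(a,b,c,d))\le\mathrm P(H\le a)$.

### 3.3. General tables

Fix an order of the categories in advance. In each nonempty stratum $z$, delete the empty rows and columns, leaving an $I_z\times J_z$ table $(N_{ij})$. From now on,
$$r_n=\sum_z(I_z-1)(J_z-1).$$
This number is a function of $\mathcal M$, is at most $r$, and cannot decrease when an observation is added.

Following Lancaster [17], the *components* of a stratum are the tables
$$(N_{ij},\,N_{i,>j},\,N_{>i,j},\,N_{>i,>j}),\qquad i<I_z,\ j<J_z,$$
where a subscript such as $>j$ denotes summation. List all $r_n$ components in lexicographic order of $(z,i,j)$. Their signed roots satisfy $G^2=\sum_kw_k^2$ (Lemma 4).

**Definition 1.** [Corrected Statistics] *For a component $(a,b,c,d)$, put*
$$w^-=w(a-\tfrac12,b+1,c+1,d-\tfrac12),\qquad w^+=w(a+1,b-\tfrac12,c-\tfrac12,d+1),$$
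*except that $w^-=-\infty$ if $ad=0$ and $w^+=+\infty$ if $bc=0$. Define*
$$G_-^2=\sum_{k\le r_n}\ \inf_{w_k^-\le v\le w_k^+}v^2,\qquad G_+^2=\sum_{k\le r_n}\ \sup_{w_k^-\le v\le w_k^+}v^2 .$$

We have $w^-\le w\le w^+$, so $G_-^2\le G^2\le G_+^2$.

**Theorem 2.** [Exact Coupling] *Suppose $X\perp\!\!\!\perp Y\mid Z$. On an enlarged probability space there are variables $\xi_1,\dots,\xi_{r_n}$, independent and standard normal given $\mathcal M$, with $w_k^-\le\xi_k\le w_k^+$ for every $k$. Thus $Q=\sum_k\xi_k^2$ has conditional law $\chi^2(r_n)$ and $G_-^2\le Q\le G_+^2$. In particular, for all $x\ge0$,*
$$\mathrm P(G_+^2\le x\mid\mathcal M)\le F_{r_n}(x)\le\mathrm P(G_-^2\le x\mid\mathcal M). \tag{3.1}$$

**Example 2.** The table $(9,1,1,9)$ has $G_-^2\approx8.66$, $G^2\approx14.72$ and $G_+^2\approx21.07$. Yates's correction [18], which moves every cell by one half, would not give (3.1). If all margins equal $3$, the two extreme tables have total probability $0.1$. Yet their Yates-corrected statistic is $2.91$, which exceeds $\chi^2_{0.09}(1)\approx2.87$.

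The coupling also controls the uncorrected statistic when the fitted counts are large.

**Theorem 3.** *Suppose $X\perp\!\!\!\perp Y\mid Z$. Fix $x>0$ and margins with $r_n\ge1$, and let $m$ be the smallest positive fitted count. If $\sqrt m>\sqrt{2x}+1$, then*
$$F_{r_n}\big((\sqrt x-\varepsilon)_+^2\big)\le\mathrm P(G^2\le x\mid\mathcal M)\le F_{r_n}\big((\sqrt x+\varepsilon)^2\big),\qquad \varepsilon=\frac{2\sqrt{r_n}}{\sqrt m-\sqrt{2x}-1}.$$

There is no additive error term, so this bound remains informative at small significance levels.

## 4. Power and reliability of CI tests

This section treats $\mathscr P_3$. The events $D_0,D_1$ now refer to the *corrected test*, which reports dependence when $G_-^2>\chi^2_\alpha(r)$. Put $r_*=\min(r_X,r_Y)$ and $L(\tau)=1+\log(1+r_*/\tau)$, and define
$$\beta_{n,r}(\tau)=\exp\left\{-\frac{\big(\delta-\chi^2_\alpha(r)-6r\log(en)\big)_+^2}{16\,\delta\,L(\tau)}\right\},$$
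$$\bar\alpha=\mathrm E\big[1-F_{r_n}(\chi^2_\alpha(r))\mid E_0\big],\qquad \bar\beta=\frac1{1-g_0}\int_0^\infty\beta_{n,r}(\tau)g_+(\tau)\,d\tau .$$

**Theorem 4.** [Finite-Sample Power and Reliability] *For every $n\ge1$, all alphabets and every $\alpha\in(0,1)$, the type-II error of the corrected test at any $P$ with $\tau>0$ is at most $\beta_{n,r}(\tau)$. For every prior as in Section 2:*

a) $\mathrm P(D_0\mid E_0)\ge1-\bar\alpha\ge1-\alpha$.

b) $\mathrm P(D_1\mid E_1)\ge1-\bar\beta$.

c) $\displaystyle \mathrm P(E_0\mid D_0)\ge\frac{g_0(1-\alpha)}{g_0(1-\alpha)+(1-g_0)\bar\beta}$.

d) $\displaystyle \mathrm P(E_1\mid D_1)\ge\frac{(1-g_0)(1-\bar\beta)}{(1-g_0)(1-\bar\beta)+g_0\alpha}$, *provided $\mathrm P(D_1)>0$.*

*The bound $1-\bar\alpha$ is nonincreasing in $n$ and nondecreasing in $r$. The bounds in* (b)–(d) *are nondecreasing in $n$ and nonincreasing in $r$. Comparisons in $r$ keep $g_0$, $g_+$, $r_*$ and the law of $r_n$ fixed.*

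*Finally, fix the alphabets and let $P_n=P_0+n^{-1/2}h$, where $P_0$ is strictly positive and satisfies CI. Then $G_-^2$ converges in law under $P_n$ to $\chi^2(r,\delta_\infty)$, where $\delta_\infty=\lim2n\tau(P_n)$.*

We compare these conclusions with [3, Theorem 1].

- *Level.* Part (a) is (2.1) as a rigorous inequality, with the asserted monotonicity. Example 1 shows that a correction is necessary. By (3.1), the smaller critical value $\chi^2_\alpha(r_n)$ also gives level $\alpha$.
- *Power.* The correction costs nothing against local alternatives in the limit. Since $G^2\ge G_-^2$, part (b) also holds for the ordinary test.
- *The factor $L$.* No test can avoid it. Take $X=Y\sim\mathrm{Bernoulli}(p)$ with $Z$ constant, as in [12]. A level-$\alpha$ test accepts the all-zero sample with probability at least $1-\alpha$, so its type-II error is at least $(1-\alpha)(1-p)^n$. As $p\to0$, we have $-n\log(1-p)\sim\delta/(2L)$, whereas $\mathscr A$ predicts the exponent $\delta/2$.
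- *Reliability.* As $n\to\infty$, the bound in (c) tends to $1$. The bound in (d) increases to $(1-g_0)/(1-(1-\alpha)g_0)$, the value given in [3] as a lower bound at every data size.

## 5. Conclusions and Discussion

We have replaced the $\chi^2$ approximation in [3, Theorem 1] by an exact coupling under independence and an explicit bound under dependence. Two remarks delimit the results.

- *Monotonicity.* Theorem 4 concerns monotone bounds. We do not claim that the exact probabilities are monotone, and Example 1 shows that this fails for the ordinary test.
- *Efficiency.* The corrected test is conservative in sparse tables. Its power bound needs $\delta$ of order $r\log n$, so it does not reach the sample sizes sublinear in $r$ of [13–15]. What it provides is finite-sample validity with the ordinary $\chi^2$ quantile, without resampling or unspecified constants.

## A. Proofs

### A.1. Proof of Theorem 1

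Let $\gamma_p$ denote a gamma variable with shape $p$ and scale $1$, and let $\xi$ be standard normal. Variables appearing in the same expression are independent. We need three lemmas. The first is Altham's identity [19].

**Lemma 1.** *If $bc>0$, then $\mathrm P(H>a)=\mathrm P(\gamma_b\gamma_c>\gamma_{a+1}\gamma_{d+1})$.*

*Proof.* Place $a+b$ red and $c+d$ blue points independently and uniformly in $(0,1)$. The number of red points among the first $a+c$ has the law of $H$. It exceeds $a$ exactly when the $(a+1)$th red point precedes the $c$th blue point. These two points are distributed as $\gamma_{a+1}/(\gamma_{a+1}+\gamma_b)$ and $\gamma_c/(\gamma_c+\gamma_{d+1})$. □

The second lemma is the main analytic step. It uses the steepest descent contour familiar from saddlepoint approximation [20] and from generalized gamma convolutions [21]. The comparison of angles in Step 3 is what yields an inequality. The case of one gamma variable is known [6, 8, 9].

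**Lemma 2.** *Let $\lambda_0>0$, $\mu\in\mathbb R$ and $\sigma\ge0$. Let $U$ be a measure on $[\lambda_0,\infty)$ with $\int\lambda^{-2}U(d\lambda)<\infty$. Suppose that, for $u<\lambda_0$,*
$$\log\mathrm Ee^{uT}=K(u)=\mu u+\frac{\sigma^2u^2}2+\int\Big[-\log\Big(1-\frac u\lambda\Big)-\frac u\lambda\Big]U(d\lambda). \tag{A.1}$$
*For $s<\lambda_0$, put $t=K'(s)$ and $\rho=\operatorname{sgn}(s)\sqrt{2(st-K(s))}$. Then $\mathrm P(T>t)\le1-\Phi(\rho)$.*

*Proof.* Adding $\epsilon\xi$ to $T$ changes $t$ to $t+\epsilon^2s$ and $\rho^2$ to $\rho^2+\epsilon^2s^2$. By Fatou's lemma as $\epsilon\downarrow0$, we may assume $\sigma>0$. Then $T$ has a density and both sides are continuous in $s$, so we may also assume $s\ne0$.

The function $K$ is analytic off $[\lambda_0,\infty)$. With $\nu(d\lambda)=U([\lambda_0,\lambda])\,d\lambda$, Fubini's theorem gives $\int\lambda^{-3}\nu(d\lambda)<\infty$ and
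$$K(u)=\mu u+\frac{\sigma^2u^2}2+\int\Big[\frac1{\lambda-u}-\frac1\lambda-\frac u{\lambda^2}\Big]\nu(d\lambda). \tag{A.2}$$
The bracket equals $u^2/(\lambda^2(\lambda-u))$.

*Step 1: The contour.* Put $f(u)=K(u)-tu$. For $u=x+iy$ with $y>0$, (A.1) gives
$$\operatorname{Im}f'(u)=\sigma^2y+\int\frac{y\,U(d\lambda)}{|\lambda-u|^2}\ge\sigma^2y .$$
So $x\mapsto\operatorname{Im}f(x+iy)$ increases from $-\infty$ to $\infty$ and has a unique zero $x(y)$. Near $x=s$, the function $\operatorname{Im}f(x+iy)/y$ extends smoothly to $y=0$ with value $K'(x)-t$. By the implicit function theorem, $u(y)=x(y)+iy$ is a smooth curve on $[0,\infty)$ with $u(0)=s$.

The function $A(y)=-f(u(y))$ is real, and $A(0)=\rho^2/2$. For $y>0$, taking imaginary parts in $u'=-A'/f'$ gives
$$A'=|f'|^2/\operatorname{Im}f'\ge\sigma^2y.$$
Hence $A$ increases to infinity.

*Step 2: Inversion.* The Laplace inversion formula gives
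$$\mathrm P(T>t)-\mathbf 1_{\{s<0\}}=\frac1\pi\operatorname{Im}\int_s^{s+i\infty}e^{f(u)}\frac{du}u .$$
In the sector $|x|\le y$ we have $|\lambda-u|\ge\max(\lambda/\sqrt2,\,y)$. By (A.2) and dominated convergence, $f(u)=\sigma^2u^2/2+o(|u|^2)$ uniformly there. For large $y$, it follows that $|x(y)|<y/2$, and that $\operatorname{Re}f\le-\sigma^2y^2/4$ on the segment from $s+iy$ to $u(y)$. Cauchy's theorem therefore lets us integrate along the curve instead.

Put $\theta(y)=\arg u(y)\in[0,\pi]$, so that $\theta(0)=\pi\mathbf 1_{\{s<0\}}$. The right side becomes $\pi^{-1}\int e^{-A}d\theta$. Integration by parts gives
$$\mathrm P(T>t)=\mathbf 1_{\{s<0\}}\big(1-e^{-\rho^2/2}\big)+\frac1\pi\int_{\rho^2/2}^\infty\theta\,e^{-A}\,dA . \tag{A.3}$$
Apply the same formula to a standard normal variable at the point $\rho$. Its curve is $\rho+iy$, so $1-\Phi(\rho)$ equals the right side of (A.3) with $\theta$ replaced by $\arccos(\rho/\sqrt{2A})$. It thus suffices to prove
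$$\rho\le\sqrt{2A}\cos\theta\qquad\text{for every }y>0. \tag{A.4}$$

*Step 3: Comparison of angles.* Fix $u=x+iy$ on the curve, with $y>0$. The affine function $v\mapsto tv-A$ agrees with $K$ at $u$ and $\bar u$. Newton's interpolation formula, applied to (A.2), gives for real $v<\lambda_0$
$$K(v)-tv+A=|v-u|^2C(v),\qquad C(v)=\frac{\sigma^2}2+\int\frac{\nu(d\lambda)}{(\lambda-v)|\lambda-u|^2}.$$
The function $C$ is positive and nondecreasing. Setting $v=0$ gives $A=|u|^2C(0)$. So (A.4) reads $\rho\le x\sqrt{2C(0)}$, and
$$tv-K(v)=|u|^2C(0)-|v-u|^2C(v).$$

If $s>0$, take $v=s$. Then
$$0<\rho^2/2\le C(0)(2xs-s^2)\le C(0)x^2 .$$
This forces $x>0$ and proves (A.4).

If $s<0\le x$, then (A.4) is immediate. If $s<0$ and $x<0$, we use that $s$ maximizes $tv-K(v)$:
$$\rho^2/2\ge tx-K(x)=|u|^2C(0)-y^2C(x)\ge x^2C(0).$$
Since $\rho$ and $x$ are both negative, (A.4) follows. □

**Lemma 3.** *Let $p>0$.*

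a) *There is a variable $T_p$ with $-\log\gamma_{p+1/2}\preceq T_p$ and*
$$\log\mathrm Ee^{uT_p}=K_p(u)=(p-u)\log(p-u)-p\log p+u,\qquad u<p.$$
*The function $K_p$ has the form (A.1), with $\lambda_0=p$.*

b) *For each $s>-p$, there is $\sigma>0$ with $\sigma^2s^2/2=\Delta(p,p+s)$ and*
$$\log\gamma_p\preceq\log(p+s)-\sigma^2s+\sigma\xi .$$

*Proof.* (a) Let $\psi=\Gamma'/\Gamma$. The integrals of Gauss and Frullani give, for $z>0$,
$$\psi(z+\tfrac12)-\log z=\int_0^\infty e^{-zx}\omega(x)\,dx,\qquad\omega(x)=\frac1x-\frac1{2\sinh(x/2)}>0 .$$
Integrating from $z=p-u$ to $z=p$ yields
$$K_p(u)-\log\frac{\Gamma(p+\frac12-u)}{\Gamma(p+\frac12)}=\int_0^\infty(e^{ux}-1)\,\frac{e^{-px}\omega(x)}x\,dx .$$
Since $\omega(x)=O(x)$ near $0$, the right side is the cumulant generating function of a nonnegative compound Poisson variable. Adding an independent copy of that variable to $-\log\gamma_{p+1/2}$ defines $T_p$.

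Also, $K_p(0)=0$ and $K_p''(u)=1/(p-u)=\int_p^\infty(\lambda-u)^{-2}d\lambda$. So (A.1) holds with $U$ equal to Lebesgue measure on $[p,\infty)$.

(b) Put $R(v)=\operatorname{sgn}(e^v-p)\sqrt{2\Delta(p,e^v)}$. This is a smooth bijection of $\mathbb R$ with $R'>0$. Lemma 2 with $K(u)=-p\log(1-u)$ gives $\mathrm P(\gamma_p>e^v)\le1-\Phi(R(v))$. Thus $R(\log\gamma_p)\preceq\xi$.

With $y=v-\log p$, differentiation gives
$$RR'=e^v-p,\qquad R^3R''=2p^2e^y(\sinh y-y).$$
Both $R$ and $\sinh y-y$ have the sign of $y$, so $R$ is convex.

Set $v_0=\log(p+s)$ and $\sigma=1/R'(v_0)$. Then $R(v_0)=\sigma s$, which gives the stated identity. The tangent inequality at $v_0$ reads $v\le v_0-\sigma^2s+\sigma R(v)$. Substitute $v=\log\gamma_p$. □

*Proof of Theorem 1.* For a positive table, $\partial(w^2/2)/\partial a=\log(a/(a-s))$ has the sign of $w$. The same holds for $d$, and the derivatives in $b$ and $c$ have the opposite sign. By continuity, on all tables with positive margins,
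$$w\text{ is nondecreasing in }a,d\text{ and nonincreasing in }b,c. \tag{A.5}$$
This gives the two middle inequalities. The first inequality follows from the last by exchanging the columns. The last is trivial when $bc=0$, so assume $bc>0$.

Put $a'=a+\frac12$ and $d'=d+\frac12$. Let $(a'-s,b+s,c+s,d'-s)$ be the fitted table of $(a',b,c,d')$; its entries are positive. By Lemma 3,
$$\log\frac{\gamma_b\gamma_c}{\gamma_{a+1}\gamma_{d+1}}\preceq T:=T_{a'}+T_{d'}+V_b+V_c ,$$
where $V_b,V_c$ are the normal variables of Lemma 3(b) for this $s$. The cumulant generating function $K$ of $T$ has the form (A.1), with $\lambda_0=\min(a',d')>s$.

A summand $T_p$ contributes $-\log(p-s)$ to $K'(s)$ and $\Delta(p,p-s)$ to $sK'(s)-K(s)$. A summand $V_p$ contributes $\log(p+s)$ and $\Delta(p,p+s)$, respectively. Hence
$$K'(s)=\log\frac{(b+s)(c+s)}{(a'-s)(d'-s)}=0,\qquad\rho=w(a',b,c,d').$$
Lemmas 1 and 2 now give $\mathrm P(H>a)\le\mathrm P(T>0)\le1-\Phi(w(a',b,c,d'))$, as required.

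By (A.5), the shifts $\kappa\le\frac12$, $\kappa'=0$ are admissible. For the converse, let $j\to\infty$ in two families of tables, and use $\Phi(w)\asymp e^{-w^2/2}/|w|$ as $w\to-\infty$.

- For $(0,1,j,0)$, we have $\mathrm P(H\le0)=1/(j+1)$. The shifted table has $w<0$ and $w^2/2=(1-\kappa')\log j+O(1)$. This forces $\kappa'=0$.
- For $(0,j,j,0)$, we have $\mathrm P(H\le0)=\binom{2j}j^{-1}\asymp4^{-j}j^{1/2}$. The table $(\kappa,j,j,\kappa)$ has $w<0$ and $w^2/2=2j\log2-2\kappa\log j+O(1)$. Thus $\Phi(w)\asymp4^{-j}j^{2\kappa-1/2}$, which forces $\kappa\le\frac12$. □

### A.2. Proof of Theorem 2

The following lemma is the classical partition of a table [17].

**Lemma 4.** *For every nonnegative real table, $G^2=\sum_kw_k^2$. The margins of the $k$th component are determined by $\mathcal M$ and the earlier components. Given these, under CI, the first cell of the $k$th component is hypergeometric with those margins.*

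*Proof.* Let $h(u)=u\log u$. Half the statistic of a two-way table equals
$$\sum h(\text{cells})-\sum h(\text{row totals})-\sum h(\text{column totals})+h(\text{total}).$$
For fixed $i$, the sum over the components $(i,j)$ telescopes to this expression for the two-row table $(N_{ij};N_{>i,j})_j$. The sum over $i$ then telescopes to the expression for the stratum.

The margins and the earlier components determine all rows above row $i$ and the cells $N_{ij'}$ with $j'<j$. They therefore determine $N_{i,\ge j}$, $N_{\ge i,j}$ and $N_{\ge i,>j}$.

Under CI and given $\mathcal M$, the strata are independent. Each is obtained by dealing balls, colored by column, at random into rows of the prescribed sizes. Given the earlier cells, the $N_{i,\ge j}$ remaining places in row $i$ receive a simple random sample of the remaining balls with colors at least $j$. The number with color $j$ is hypergeometric. □

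*Proof of Theorem 2.* We use successive quantile transforms, as in the Hungarian construction [22]. Let $(a,b,c,d)$ be the $k$th component, and let $\mathcal H_k$ be the conditional distribution function of its first cell from Lemma 4. Take independent uniform variables $U_k$, independent of the data, and set
$$\Phi(\xi_k)=(1-U_k)\,\mathcal H_k(a-1)+U_k\,\mathcal H_k(a).$$
The right side is uniform given $\mathcal M$, the earlier components and $U_1,\dots,U_{k-1}$. So the $\xi_k$ are independent and standard normal given $\mathcal M$.

If $ad>0$, Theorem 1 for $(a-1,b+1,c+1,d-1)$ gives $\mathcal H_k(a-1)\ge\Phi(w_k^-)$. If $bc>0$, Theorem 1 for $(a+1,b-1,c-1,d+1)$ gives $\mathcal H_k(a)\le\Phi(w_k^+)$. In the remaining cases the corresponding endpoint is infinite. Hence $w_k^-\le\xi_k\le w_k^+$, and the other assertions follow. □

### A.3. Proof of Theorem 3

For a component with positive margins and $-\min(a,d)\le v\le\min(b,c)$, put
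$$W(v)=w(a+v,b-v,c-v,d+v),\qquad\Psi=W^2/2 .$$
In the interior of this range,
$$\Psi'(v)=\log\frac{(a+v)(d+v)}{(b-v)(c-v)}, \tag{A.6}$$
and $\Psi''$ is the sum of the reciprocals of the four cells. So $W$ is continuous and strictly increasing, and it vanishes at the fitted table. By (A.5),
$$W(-1)\le w^-\ \text{ if }ad>0,\qquad w^+\le W(1)\ \text{ if }bc>0. \tag{A.7}$$

*Proof of Theorem 3.* Put $\eta=\sqrt m-\sqrt{2x}-1$. We claim that
$$\sum_{i<k}w_i^2\le x\ \text{ and }\ \min(w_k^2,\xi_k^2)\le x\quad\Longrightarrow\quad|w_k-\xi_k|\le2/\eta . \tag{A.8}$$

Keep $\mathcal M$ and the first $k-1$ components. Fill in the remaining components in order, choosing each to be the fitted table of its margins. Each choice leaves nonnegative margins for the next, so the result is a nonnegative real table. By Lemma 4, its statistic is $\sum_{i<k}w_i^2\le x$.

Since $\Delta(u,v)\ge(\sqrt u-\sqrt v)^2$, every cell of this table has square root at least $\sqrt m-\sqrt{x/2}$. The fitted cells of the $k$th component of the data are sums of these cells, so they obey the same bound.

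For that component, consider the interval $S=\{v:W(v)^2\le x\}$. The same inequality for $\Delta$ shows that, on $S$, all four cells have square root at least $\sqrt m-\sqrt{2x}=\eta+1$. Thus $S$ avoids the ends of the range of $v$, and $W(S)=[-\sqrt x,\sqrt x]$.

Within distance $1$ of $S$, all cells are at least $\eta^2$, so $\Psi''\le4/\eta^2$. Integrating $(\Psi'^2)'=2\Psi'\Psi''$ from the fitted table gives $\Psi'^2\le8\Psi/\eta^2$. Hence $W'\le2/\eta$ on this enlarged interval.

If $w_k^2\le x$, then $0\in S$, and (A.7) gives (A.8). If $\xi_k^2\le x$, then $\xi_k=W(v)$ for some $v\in S$. We have $v\le1$, by (A.7) when $bc>0$ and because $v\le0$ when $bc=0$. Likewise $v\ge-1$. So (A.8) holds again.

If $G^2\le x$, then (A.8) applies to every $k$, and the triangle inequality gives $\sqrt Q\le\sqrt x+\varepsilon$. If $\sqrt Q\le\sqrt x-\varepsilon$, then (A.8) and induction on $k$ give
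$$\Big(\sum_{i\le k}w_i^2\Big)^{1/2}\le\sqrt Q+2\sqrt k/\eta\le\sqrt x,$$
so $G^2\le x$. Taking conditional probabilities proves both bounds. □

### A.4. Proof of Theorem 4

**Lemma 5.** *Let $\ell=\log[P(X\mid Y,Z)/P(X\mid Z)]$, with $\mathrm E\ell=\tau>0$. For $0<s\le1$,*
$$\mathrm Ee^{-s\ell}\le\exp\{-s\tau+s^2\tau L(\tau)\}.$$

*Proof.* We have $\mathrm Ee^{-\ell}\le1$ and
$$\mathrm Ee^{\ell}=\sum_zP(z)\sum_{x,y}P(x\mid y,z)P(y\mid x,z)\le r_* .$$
Put $\varphi(y)=e^{-y}-1+y\ge0$, so that $\mathrm E\varphi(\ell)\le\tau$. For all real $y$,
$$\varphi(sy)\le s^2(1+y_+/2)\varphi(y).$$
For $y\le0$, this follows from the power series. For $y>0$, it follows from $y^2/(2+y)\le\varphi(y)\le y^2/2$.

Let $M=1+r_*/\tau$. Then $1+y_+/2\le\log M+e^{y_+/2}/M$. Also, $\varphi(y)\le y\le e^{y/2}$ for $y>0$, so $\mathrm E[e^{\ell_+/2}\varphi(\ell)]\le\tau+r_*=\tau M$. Therefore
$$\mathrm Ee^{-s\ell}=1-s\tau+\mathrm E\varphi(s\ell)\le1-s\tau+s^2\tau(\log M+1).\qquad\square$$

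*Proof of Theorem 4.* Part (a) follows from (3.1) and $r_n\le r$.

For the type-II error, we first bound the cost of the correction. Consider a component with $w>0$, so that $ad>0$. By (A.6) and (A.7), it loses at most
$$W(0)^2-W(-1)_+^2=2\int_{-1}^0\Psi'(v)_+\,dv\le2\int_0^1\log\frac{n^2}{t^2}\,dt=4\log(en).$$
The case $w<0$ is symmetric, and nothing is lost if $w=0$. Thus $G_-^2\ge G^2-4r\log(en)$.

Let $\hat P$ be the empirical distribution, and let $\ell_i$ be the value of $\ell$ at the $i$th observation. Since $\hat P(x\mid y,z)$ maximizes the conditional likelihood,
$$\frac{G^2}2\ge\sum_i\ell_i-B,\qquad B=\sum_i\log\frac{\hat P(X_i\mid Z_i)}{P(X_i\mid Z_i)}.$$

Given $(Z_i)$, there are at most $(n+1)^{(r_X-1)r_Z}$ possible arrays $(N_{x+z})$. Each contributes at most $1$ to $\mathrm Ee^B$, since its contribution is at most its probability under its own empirical conditional law. Hence $\mathrm Ee^B\le(en)^r$.

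For $0<s\le\frac12$, the Cauchy–Schwarz and Jensen inequalities and Lemma 5 give
$$\mathrm Ee^{-sG^2/2}\le\big(\mathrm Ee^{-2s\ell}\big)^{n/2}\big(\mathrm Ee^{B}\big)^{s}\le\exp\{-sn\tau+2s^2n\tau L+sr\log(en)\}.$$
Put $v=n\tau-\chi^2_\alpha(r)/2-3r\log(en)$. Markov's inequality yields
$$\mathrm P\{G_-^2\le\chi^2_\alpha(r)\}\le\exp\{-sv+2s^2n\tau L\}.$$
If $v>0$, the choice $s=v/(4n\tau L)\le\frac14$ gives $\beta_{n,r}(\tau)$. If $v\le0$, then $\beta_{n,r}(\tau)=1$. Averaging over the prior proves (b), and Bayes' formula gives (c) and (d).

The monotonicity of $\bar\alpha$ holds because $r_n$ is nondecreasing along the sample, $F_j(x)$ is nonincreasing in $j$, and $\chi^2_\alpha(r)$ increases with $r$. For the other bounds, write
$$-\log\beta_{n,r}(\tau)=\frac{n\tau}{8L}\Big(1-\frac{\chi^2_\alpha(r)+6r\log(en)}{2n\tau}\Big)_+^2 ,$$
and note that $\log(en)/n$ decreases for $n\ge1$.

Finally, under $P_n$, the classical theorem on likelihood ratios under local alternatives [23] states that $G^2$ converges in law to $\chi^2(r,\delta_\infty)$. The cell frequencies converge in probability to $P_0$. So $r_n=r$ with probability tending to one, and each component, divided by $n$, converges to a positive table with odds ratio $1$. By (A.6) and (A.7),
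$$0\le G^2-G_-^2\le2\sum_k\int_{-1}^1|\Psi_k'(v)|\,dv\longrightarrow0$$
in probability. Hence $G_-^2$ has the same limit law. □
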